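# One Gradient Step per Round Is an Optimal Bootstrap for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit agent that fits its reward estimates by stochastic gradient descent (SGD) on stored observations and always acts greedily. Each arm has one pseudo-example and takes one SGD step per round. We first show that deterministic step sizes of the usual form $c/(n+c)$ give near-linear regret. We then show that exponentially distributed step sizes make the agent optimal. For arbitrary reward distributions on $[0,1]$, it attains the Burnetas–Katehakis lower bound with the exact constant. It also has worst-case regret $\tilde O(\sqrt{KT})$ and adapts to the reward variance. The agent has no tuning parameter, ensemble, bonus or forced exploration, and it spends constant time per arm in every round. Its iterates are never allowed to mix, so the usual analysis of Thompson sampling does not apply. Our proofs rest on an explicit potential whose drift under one SGD step can be computed exactly.

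## 1 Introduction

In a stochastic bandit problem, an agent repeatedly chooses one of $K$ arms and sees only the reward of that arm. An agent that fits its data exactly and acts greedily can abandon the best arm forever. The standard remedies add a component that measures uncertainty, such as a confidence bound or a posterior sampler. Bootstrapping is attractive because it tries to obtain this component from the fitting procedure itself [1, 2].

Vaswani et al. [3] showed that the details of the bootstrap matter. Resampling with replacement can have near-linear regret. Weighted bootstrapping (WB) with exponential weights coincides with Thompson sampling (TS) for Bernoulli rewards, and it did better than TS in their experiments on other bounded rewards. Riou and Honda [4] later proved that this rule is asymptotically optimal for bounded rewards. Other bootstrap methods obtain logarithmic regret by adding pseudo-examples in proportion to the data [5, 6].

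WB reweights and refits the whole history, so round $t$ costs $\Theta(t)$ operations. For contextual problems, Vaswani et al. reduce the cost of fitting by running SGD from the previous solution. There, SGD is only a solver for a problem that has already been randomized. But SGD samples the data with replacement, so it is a resampling method in its own right. This raises a question: can the optimizer replace the bootstrap, and how much regret does that cost?

We show that asymptotically it costs nothing, provided the exponential weights are moved into the step size. In Section 3, we prove that deterministic steps of the usual form fail. In Section 4, we prove that one exponential step per arm per round is asymptotically optimal for all bounded rewards (Theorem 2) and minimax optimal up to logarithms (Theorem 3). To our knowledge, this is the first proof that greedy play on a single SGD iterate attains the optimal regret constant.

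The known optimal algorithms for bounded rewards either sample weights for the whole history [4] or evaluate the divergence in the lower bound [7, 8]. Among them, KL-UCB-switch [8] is also minimax optimal, with no logarithmic loss. Baudry et al. [9] reduce the cost through cheaper updates of that divergence, and a recent bounded-memory Dirichlet sampler obtains logarithmic regret [10]. Our agent computes neither a divergence nor a posterior sample.

Several ingredients come from earlier work. The stationary law of our update is the stick-breaking identity for Dirichlet means [11, 12]. Tiapkin et al. [13] use Beta-distributed learning rates in Q-learning, with an optimistic maximum over an ensemble. Langevin methods explore by adding Gaussian noise to gradient steps [14]. The idea that the randomness of ordinary training can explore appears in the study of policy churn [15] and of regularized greedy fitting [16].

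## 2 Background

### 2.1 Bandits Framework

Arm $j\in[K]$ has a reward distribution $\nu_j$ on $[0,1]$ with mean $\mu_j$ and variance $\sigma_j^2$. Arm 1 is optimal, though not necessarily uniquely. We write $\mu^*=\mu_1$ and $\Delta_j=\mu^*-\mu_j$. If $N_j(T)$ counts the pulls of arm $j$ in $T$ rounds, the expected regret is $\mathbb E[R(T)]=\sum_j\Delta_j\mathbb E[N_j(T)]$.

For $x<1$, let $\mathcal K(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean at least $x$. Honda and Takemura [7] proved that

$$\mathcal K(\nu,x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E_{Y\sim\nu}\log\big(1-\lambda(Y-x)\big).\tag{1}$$

Any algorithm with sub-polynomial regret on all instances has $\liminf_T \mathbb E[N_j(T)]/\log T\ge1/\mathcal K(\nu_j,\mu^*)$ for every suboptimal arm [17]. Any algorithm has worst-case regret $\Omega(\sqrt{KT})$ when $2\le K\le T$ [18].

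### 2.2 Bootstrapping

Given observations $y_1,\dots,y_n$, WB draws independent weights $w_i\sim\mathrm{Exp}(1)$ and returns

$$\tilde\theta=\arg\min_\theta\sum_{i=1}^n w_i(\theta-y_i)^2=\frac{\sum_i w_iy_i}{\sum_i w_i}.\tag{2}$$

As a bandit algorithm, it recomputes (2) for every arm in every round and pulls the arm with the largest value.

### 2.3 SGD for Bandits

We replace the minimization in (2) by one stochastic gradient step.

**Algorithm 1 (greedy SGD).** For each arm, set $\theta_j=1$ and let the buffer $\mathcal D_j$ hold one pseudo-example equal to $1$. In round $t=1,2,\dots$:

1. Pull $j_t=\arg\max_j\theta_j$, breaking ties by index.
2. Append the observed reward to $\mathcal D_{j_t}$.
3. For each arm $j$, draw $Y$ uniformly from $\mathcal D_j$, choose a step size $\eta$, and set $\theta_j\leftarrow\theta_j+\eta\,(Y-\theta_j)$.

We write $\theta_j(t)$ and $n_j(t)=1+N_j(t)$ for the iterate and the buffer size after round $t$. It remains to choose $\eta$ given the current buffer size $n$.

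## 3 Deterministic Step Sizes

### 3.1 Procedure

The usual schedule for a strongly convex loss is $\eta_n=c/(n+c)$ with $c>0$. The iterate then fluctuates on the scale $n^{-1/2}$, as a posterior sample does.

### 3.2 Inefficiency of Deterministic Step Sizes

Fluctuations on the correct scale are not enough.

**Theorem 1.** *Let arm 1 be Bernoulli with mean $3/4$, and let arm 2 always pay $1/2$. For every $c>0$ there is a constant $C_c$ such that Algorithm 1 with $\eta_n=c/(n+c)$ satisfies*
$$\mathbb E[R(T)]\ge T^{\,1-C_c/\log\log T}$$
*for all large $T$.*

*Proof.* See Appendix A. We adapt the bad history of [3]. After $m$ zero rewards, which have probability $e^{-O(m)}$, the iterate needs $e^{\Omega(m\log m)}$ rounds to recover. ∎

## 4 Exponential Step Sizes

### 4.1 Procedure

At each update, draw an independent $w\sim\mathrm{Exp}(1)$ and use

$$\eta=1-e^{-w/n}.\tag{3}$$

This update follows the gradient flow of the weighted loss $\frac w{2n}(\theta-Y)^2$ for unit time. To first order, it is an SGD step of size $1/n$ on an example of weight $w$. The step has the $\mathrm{Beta}(1,n)$ law. Its mean is $1/(n+1)$, which is one of the schedules that fail in Theorem 1.

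### 4.2 Equivalence to Weighted Bootstrapping

**Proposition 1** ([11, 12])**.** *For a fixed buffer, the law of the WB sample (2) is stationary for the update with step size (3).*

*Proof.* The normalized weights $p$ in (2) are uniform on the simplex. The vector $(1-\eta)p+\eta e_i$ is Dirichlet with its $i$th parameter raised to 2, so its density relative to the uniform law is $np_i$. Averaging these densities over $i$ gives 1. ∎

This proposition does not give a regret bound. The chain needs order $n$ steps to forget its past, and the buffer can double in that time. Moreover, the iterates themselves decide when the buffer changes.

### 4.3 Regret

**Theorem 2.** *Let the rewards have any distributions on $[0,1]$ with $\mu^*<1$. For every suboptimal arm $j$, Algorithm 1 with step sizes (3) satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_j(T)]}{\log T}\le\frac1{\mathcal K(\nu_j,\mu^*)}.$$

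*Proof.* See Appendices B and C. An explicit potential bounds the time that the optimal arm needs to recover from any history (Lemma 4). A suboptimal arm must climb a ladder of levels from $\mu_j$ to $\mu^*$. Each rung reduces the expected number of visits by an exponential factor (Lemma 7), and the rates add up to $\mathcal K(\nu_j,\mu^*)$. ∎

The constant matches the lower bound in Section 2.1. By (1) and strict concavity, it is strictly smaller than the constant of TS with randomly rounded rewards unless $\nu_j$ is Bernoulli.

**Theorem 3.** *There is a universal constant $C$ such that, for all reward distributions on $[0,1]$ and all $T\ge3$, the same algorithm satisfies*
$$\mathbb E[R(T)]\le C\sqrt{KT}\,\log^{9/2}T.$$
*If $\mu^*<1$ and $\sigma=\max_j\sigma_j$, it also satisfies*
$$\mathbb E[R(T)]\le C\sigma\sqrt{\frac{KT}{1-\mu^*}}\,\log^{7/2}T+\frac{CK\log^9T}{1-\mu^*}.$$

*Proof.* See Appendices B and D. The same potential loses little in expectation when a new reward arrives. It follows that the optimal arm is often either pulled or optimistic, even while its buffer changes (Lemma 8). ∎

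## 5 Discussion

For bounded rewards, the sampling noise of the optimizer is enough for optimal exploration. The distribution of the step size is decisive: replacing (3) by its mean changes the regret from optimal to nearly linear.

The algorithm stores all rewards, although it reads only one per arm in each round. We have not optimized the logarithms in Theorem 3, and we report no experiments. Our results concern the setting without contexts, so they do not answer the question of [3] about generalized linear models. Extending the potential of Lemma 4 to models with shared parameters is a natural next step.

## A Proof for Theorem 1

Let $m=\lceil32c\log T/\log\log T\rceil$ and $M=\lceil2\cdot4^{1/c}\rceil m$. For large $T$, we have $m\ge\max\{c+1,e^8\}$ and $m\log m\ge16c\log T$. Since $\theta_2\ge1/2$ always, arm 1 can be pulled only when $\theta_1\ge1/2$.

Condition on the first $M$ rewards of arm 1 being zero, an event of probability $4^{-M}$. If $n_1$ does not reach $m$ by round $T$, then $N_1(T)\le M$. Otherwise, consider the $M-m$ rounds after it first does. With probability at least $2^{-M}$, arm 1 replays a zero in all of them. At the end of these rounds, its buffer has some size $n\in[m,M]$ and

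$$\theta_1\le\prod_{i=m+1}^{M}(1-\eta_i)\le\Big(\frac{m+c+1}{M+c+1}\Big)^c\le\frac14.$$

Until the next pull, the step size is $\eta=\eta_n$ and the replayed values $\xi_i$ are independent Bernoulli$(1/n)$ variables. Index these values backward from any given time. For $\theta_1\ge1/2$ to hold at that time, the sum $Z=\sum_{i\ge0}(1-\eta)^i\xi_i$ must be at least $1/(4\eta)$.

Since $n^x-1\le xn$ on $[0,1]$, we have $\mathbb E[n^Z]\le e^{1/\eta}$. Therefore

$$\mathbb P\big(Z\ge1/(4\eta)\big)\le\exp\Big(\frac{1-\frac14\log n}{\eta}\Big)\le\exp\Big(-\frac{m\log m}{8c}\Big)\le T^{-2}.$$

By a union bound, arm 1 is not pulled in the next $T$ rounds with probability at least $1/2$. Hence $\mathbb E[R(T)]\ge8^{-M}(T-M)/8$, which proves the theorem. ∎

## B Basic Lemmas

From now on, the step sizes are given by (3). We draw a reward table in advance, with $y_{j,1}=1$ and with $y_{j,2},y_{j,3},\dots$ independent of law $\nu_j$. A buffer of size $n$ holds the first $n$ entries, and their average is $\bar y_{j,n}$. The buffer used in round $t$ is determined by the table and the first $t-1$ rounds.

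We drop the index $j$ when discussing one arm. The lemmas about one arm use only that the decision to pull it is determined by the past. Throughout, $T\ge3$, $L=\log T$, and $C$ is a universal constant that may change between occurrences.

The first identity below is the two-point case of the Cifarelli–Regazzini formula [19].

**Lemma 1 (one step).** *Let $\theta,y\in[0,1]$, $\eta\sim\mathrm{Beta}(1,n)$ and $\theta'=\theta+\eta(y-\theta)$.*

*(a) If $q$ is affine and positive on $[0,1]$, then $\mathbb E[q(\theta')^{-(n+1)}]=q(\theta)^{-n}q(y)^{-1}$.*

*(b) If $\theta<a<y$, then given $\theta'\ge a$, the variable $\theta'$ has the law of one step from $a$ toward $y$. If $\theta<a$ and $y\le a$, then $\theta'<a$.*

*Proof.* Put $Q(u)=(1-u)q(\theta)+uq(y)$. Then
$$\frac{n(1-u)^{n-1}}{Q(u)^{n+1}}=-\frac1{q(y)}\frac{d}{du}\Big(\frac{1-u}{Q(u)}\Big)^n.$$
Integrating over $[0,1]$ gives (a). Part (b) follows from $y-\theta'=e^{-w/n}(y-\theta)$ and the memorylessness of $w$. ∎

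**Lemma 2 (concentration).** *For an arm with mean $\mu$ and variance $\sigma^2$, let $\rho(n)=\sigma\sqrt{L/n}+L^2/n$. There is a universal $C_0$ such that, with probability at least $1-CT^{-4}$,*
$$|\bar y_n-\mu|\le C_0\rho(n)\ \text{ for all }n\le T+1,\qquad|\theta(t)-\mu|\le C_0\rho(n(t))\ \text{ for all }t\le T.$$

*Proof.* Let $z_i=y_i-\mu$. By Bernstein's inequality, with probability at least $1-CT^{-4}$, all $n\le T+1$ satisfy
$$\Big|\sum_{i\le n}z_i\Big|\le C(\sigma\sqrt{nL}+L),\qquad\sum_{i\le n}z_i^2\le C(n\sigma^2+L).$$
This gives the first claim. Condition on such a table.

Fix $|\lambda|\le1/2$ and let $q(y)=1-\lambda(y-\mu)$. Since $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$,
$$A_n:=\frac1n\sum_{i\le n}\frac1{q(y_i)}\le e^{\alpha_n},\qquad\alpha_n:=C\big(|\lambda|\sigma\sqrt{L/n}+|\lambda|L/n+\lambda^2\sigma^2\big).$$
Let $c_n=\exp(2\sum_{k\le n}\alpha_k)$. As $\alpha_n$ is nonincreasing, $c_n\ge c_{n-1}A_n$ and $c_n\ge A_n^{n+1}$.

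Define $G_t=q(\theta(t))^{-(n(t)+1)}/c_{n(t)}$. With $n=n(t)$, Lemma 1(a) shows that the conditional mean of $G_t$ given the past is $q(\theta(t-1))^{-n}A_n/c_n$. If the arm is pulled in round $t$, this is at most $G_{t-1}$. Otherwise it is at most $G_{t-1}^{n/(n+1)}\le G_{t-1}+1$. Since $G_0\le4$, we get $\mathbb E[G_t]\le4+t$.

By Markov's inequality and a union bound, with probability at least $1-CT^{-4}$, we have $G_t\le T^7$ for all $t\le T$ and all $\lambda\in\{\pm2^{-i}:1\le i\le T\}$. Using $-\log(1-x)\ge x$, we obtain on this event
$$(n+1)\lambda(\theta(t)-\mu)\le7L+C\big(|\lambda|\sigma\sqrt{nL}+|\lambda|L^2+n\lambda^2\sigma^2\big).$$
To finish, take both signs of $\lambda$, with $|\lambda|$ within a factor 2 of $\min\{1/2,\sqrt{L/n}/\sigma\}$. ∎

We now turn to arm 1. Fix a level $a\in[0,\mu^*]$ with $a<1$, and put $\delta=1-a$ and $\varepsilon=\mu^*-a$. For $0\le\lambda<1/\delta$, define

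$$q_\lambda(y)=1-\lambda(y-a),\qquad W_n(\lambda)=\prod_{i=2}^nq_\lambda(y_i),\qquad X_n=\max_{m\le n}\sup_\lambda W_m(\lambda).$$

These products are the empirical form of (1). The variable $X_n\ge1$ measures how strongly the data have suggested that the mean is below $a$. Note that $\log W_n$ is concave and vanishes at $0$.

**Lemma 3 (misleading data).** *If $\delta\ge1/T$ and $1\le x\le T^3$, then $\mathbb P(X_{T+1}>x)\le CL^2x^{-1-\varepsilon\delta}$.*

*Proof.* Let $p=\varepsilon\delta$ and $Q=q_\lambda(Y)$ with $Y\sim\nu_1$. Multiplying $Q^p\le1+p(Q-1)$ by $Q$ gives
$$Q^{1+p}\le1+(1+p)(Q-1)+p(Q-1)^2.$$
Hence $\mathbb E[Q^{1+p}]\le1-\lambda\varepsilon+p\lambda^2\le1$, so $W_n(\lambda)^{1+p}$ is a nonnegative supermartingale starting at 1.

We may assume $x\ge e$. Suppose that $W_n(\lambda)>x$ for some $n\le T+1$. Then $\lambda>1/T$, since $W_n(\lambda)\le e^{\lambda T}$. The grid $\{T^{-1}e^{k/L}:k\ge0\}\cap[0,1/\delta)$ has at most $2L^2+1$ points, and it contains some $\lambda'\in[e^{-1/L}\lambda,\lambda]$. By concavity, $W_n(\lambda')\ge x^{1-1/L}\ge x/e^3$. The claim follows from Ville's maximal inequality at each grid point. ∎

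The main tool is the following potential. Let $\Gamma_n=(n+1)\int_0^{1/\delta}W_n(\lambda)\,d\lambda$ and

$$F_n(\theta)=\begin{cases}\displaystyle\int_0^{1/\delta}(1-\lambda\delta)\,W_n(\lambda)\,\big[q_\lambda(\theta)^{-(n+1)}-1\big]\frac{d\lambda}{\lambda},&\theta\le a,\\[2ex]\Gamma_n\,(\theta-a),&\theta\ge a.\end{cases}$$

Let $P_n$ be the transition operator of one update with the buffer $y_1,\dots,y_n$.

**Lemma 4 (potential).**

*(a) $-X_n\big(1+\log\frac{n+1}\delta\big)\le F_n(\theta)\le\Gamma_n(\theta-a)_+\le(n+1)X_n$.*

*(b) If $\theta<a$, then $P_nF_n(\theta)-F_n(\theta)\ge1/n$.*

*(c) If $\theta\ge a$, then $P_nF_n(\theta)-F_n(\theta)\ge-\Gamma_n|\theta-\bar y_n|/(n+1)$.*

*(d) If $a=\mu^*$, then $\mathbb E[F_{n+1}(\theta)\mid y_1,\dots,y_n]\ge F_n(\theta)-X_n/(n+1)$.*

*Proof.* For $\theta\le a$,
$$0\le1-q_\lambda(\theta)^{-(n+1)}\le\min\{1,(n+1)\lambda(a-\theta)\}.$$
Together with $W_n\le X_n$, this gives (a). It also shows that $F_n(\theta)\ge\Gamma_n(\theta-a)$ on all of $[0,1]$. The mean displacement in one step is $(\bar y_n-\theta)/(n+1)$, so (c) follows.

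For (b), let $F^\circ$ be given by the integral formula on all of $[0,1)$. The pseudo-example has $q_\lambda(y_1)=1-\lambda\delta$. Set
$$M(\lambda)=q_\lambda(\theta)^{-n}\prod_{i=1}^nq_\lambda(y_i).$$
Then $M(0)=1$ and $M(1/\delta)=0$. Since $\lambda\,\partial_\lambda\log q_\lambda(y)=1-1/q_\lambda(y)$,
$$-\frac\lambda nM'(\lambda)=M(\lambda)\Big[\frac1n\sum_{i=1}^n\frac1{q_\lambda(y_i)}-\frac1{q_\lambda(\theta)}\Big].$$
The integrand of $F^\circ$ is bounded below, so we may apply Lemma 1(a) under the integral. This gives the exact identity
$$P_nF^\circ(\theta)-F^\circ(\theta)=-\frac1n\int_0^{1/\delta}M'(\lambda)\,d\lambda=\frac1n.$$

The functions $F_n$ and $F^\circ$ agree on $[0,a]$, so it remains to compare them on steps that cross $a$. Condition on such a step toward $y>a$. By Lemma 1(b), the conditional mean of $F_n(\theta')$ is $(y-a)\int W_n$. By both parts of Lemma 1, the conditional mean of $F^\circ(\theta')$ is
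$$(y-a)\int_0^{1/\delta}\frac{1-\lambda\delta}{q_\lambda(y)}\,W_n(\lambda)\,d\lambda\le(y-a)\int_0^{1/\delta}W_n(\lambda)\,d\lambda.$$
Thus $P_nF_n(\theta)\ge P_nF^\circ(\theta)$, which proves (b).

In (d), each $W_n(\lambda)$ is a martingale. For $\theta\ge a$, the claim holds because the conditional mean of $\Gamma_{n+1}$ is at least $\Gamma_n$. For $\theta<a$, the expected decrease equals
$$\int_0^{1/\delta}(1-\lambda\delta)W_n(\lambda)\,\frac{a-\theta}{(1+\lambda(a-\theta))^{n+2}}\,d\lambda\le\frac{X_n}{n+1}.\qquad∎$$

Call round $s$ *active* if $j_s=1$ or $\theta_1(s-1)\ge a$. Let $S_t$ count the active rounds among $1,\dots,t$. The first round is always active. Let $\mathcal E_T$ be the event that the conclusions of Lemma 2 hold for all arms.

**Lemma 5 (active rounds suffice).** *On $\mathcal E_T$, for each $1\le t\le T$, some arm $j$ satisfies*
$$\mu_j\ge a-C_0\rho_j(S_t/K)\quad\text{and}\quad\theta_j(t)\ge a-2C_0\rho_j(S_t/K).$$

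*Proof.* Some arm $j$ is pulled in at least $S_t/K$ of the active rounds. Let $s$ be the last of these, so that $n_j(s-1)\ge S_t/K$. If $j=1$, then $\mu_j\ge a$. Otherwise $\theta_j(s-1)\ge\theta_1(s-1)\ge a$, and Lemma 2 at time $s-1$ gives the first inequality. Lemma 2 at time $t$ then gives the second. ∎

## C Proof for Theorem 2

In this appendix, the positive constants $C'$ and $c'$ may depend on the instance and on the chosen levels, but not on the horizon.

**Lemma 6.** *For every $\varepsilon\in(0,\mu^*)$, we have $\sum_t\mathbb P(\max_j\theta_j(t)<\mu^*-3\varepsilon)<\infty$.*

*Proof.* Let $t$ be large. We use Appendix B with $T=t$ and $a=\mu^*-\varepsilon$. Put $m=\lceil L^3\rceil$ and $x=t/L^{11}$. Then $C_0\rho_j(m)\le\varepsilon$ for all $j$. By Lemma 5, the probability in question is at most
$$\mathbb P(\mathcal E_t^c)+\mathbb P(X_{t+1}>x)+\mathbb P(S_t<Km,\ X_{t+1}\le x).$$
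The first two terms are summable by Lemmas 2 and 3.

For the third, condition on a table with $X_{t+1}\le x$. If $S_t<Km$, there is a run of at least $t/(Km)-1$ consecutive inactive rounds. During this run, arm 1 has a fixed buffer of size at most $Km$, and its iterate stays below $a$.

By Lemma 4(a,b) and optional stopping, the chain with such a buffer reaches $[a,1]$ from any starting point in expected time at most
$$h=C'(Km)^2x\le C't/L^5.$$
It therefore survives each block of $\lceil2h\rceil$ steps with conditional probability at most $1/2$. The run contains at least $c'L^2$ blocks. A union bound over its starting round bounds the third term by $t\,2^{-c'L^2}$, which is summable. ∎

**Lemma 7 (one rung).** *Consider one arm and condition on the table. Let $0<b<b'<1$, $0<\lambda<1/(1-b)$ and $q(y)=1-\lambda(y-b)$. Suppose that, for some $\gamma\in(0,1)$,*
$$\frac1n\sum_{i\le n}\frac1{q(y_i)}\le1-\gamma\qquad\text{for all }n\ge m.\tag{4}$$
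*Let $\tau$ be a stopping time with $n(\tau)\ge m$ when finite, and let $J(x)=\#\{t\in[\tau,T):\theta(t)\ge x\}$. On $\{\tau<T\}$, with $\mathbb E_\tau$ denoting expectation given the past at $\tau$,*
$$\mathbb E_\tau J(b')\le\frac2\gamma\Big(1+\frac{\lambda\,n(\tau)(\theta(\tau)-b)_+}{q(1)}\Big)+\frac{e^{-\lambda(b'-b)m}}{\gamma\,q(1)}\,\mathbb E_\tau J(b).$$

*Proof.* For $t\ge\tau$, let $f_t=q(\theta(t))^{-(n(t)+1)}$. If $\theta(t)\ge b$, then $q(\theta(t))\le1$ and $f_t\ge1$. Since $n(t+1)\le n(t)+1$, Lemma 1(a) and (4) give
$$\mathbb E_tf_{t+1}\le(1-\gamma)f_t\qquad\text{whenever }\theta(t)\ge b.\tag{5}$$
We split the times at which $\theta(t)\ge b$ into excursions, that is, maximal runs of consecutive times.

Suppose that an excursion is in progress at $\tau$. By (5), it lasts more than $k$ steps with probability at most $\min\{1,(1-\gamma)^kf_\tau\}$. Its expected length is thus at most $(2+\log f_\tau)/\gamma$. Also $\log f_\tau\le2n(\tau)\lambda(\theta(\tau)-b)/q(1)$. This gives the first term.

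Every later excursion begins with $\theta(t-1)<b\le\theta(t)$. Given the past and this crossing, Lemma 1 shows that $f_t$ has mean at most $1/q(1)$. By (5), the expected sum of $f$ over the excursion is at most $1/(\gamma q(1))$. At most $J(b)$ such excursions begin before $T$. Finally, $f_t\ge e^{\lambda(b'-b)m}$ whenever $\theta(t)\ge b'$. This gives the second term. ∎

We now prove Theorem 2. Fix a suboptimal arm $j$, drop its index, and write $\mathcal K(x)=\mathcal K(\nu,x)$.

**Two facts about the divergence.** For $\mu<x<1$, let $\psi(\lambda)=\mathbb E\log(1-\lambda(Y-x))$, and let $\lambda_x$ be its maximizer in (1). The function $\psi$ is strictly concave and $\psi'(0)>0$, so $\lambda_x>0$. For $0<\lambda<\lambda_x$,
$$\mathbb E\frac1{1-\lambda(Y-x)}=1-\lambda\psi'(\lambda)<1.\tag{6}$$
Next, let $\mu\le x'<x$. Dividing $1-\lambda_x(y-x)$ by its value at $y=x'$ gives a feasible function in (1) at $x'$. Hence
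$$\mathcal K(x)-\mathcal K(x')\le\log\big(1+\lambda_x(x-x')\big)\le\lambda_x(x-x').\tag{7}$$

**The ladder.** Take an integer $r\ge8$, and set $\varepsilon=\Delta/r$ and $b_i=\mu+i\varepsilon$, so that $b_r=\mu^*$. Let $r$ be large enough that $b_{r+2}<1$. Rung $i$ goes from $b_i$ to $b_{i+1}$.

On rungs $i=1,\dots,r-5$, use $\lambda_i=(1-\varepsilon)\lambda_{b_i}$, and let $\gamma_i$ be half of the gap in (6). By (7) and $\mathcal K(\mu)=0$,
$$\kappa:=\varepsilon\sum_{i=1}^{r-5}\lambda_i\ge(1-\varepsilon)\,\mathcal K(\mu^*-5\varepsilon).$$

On rungs $r-4$ and $r+1$, use $\lambda=\Delta/8$ and $\gamma=\Delta^2/64$. On these two rungs, $q(1)\ge7/8$ and
$$\mathbb E[1/q(Y)]\le1-\lambda\Delta/2+2\lambda^2=1-2\gamma.$$
These two choices do not depend on $\varepsilon$.

Let $m_0=\lceil\sqrt L\rceil$ and $m=\lceil L/\kappa\rceil$, with $T$ large enough that $m\ge m_0$. Let $H$ be the event that the inequality in (4) holds on all these rungs for every $n\ge m_0$. This event depends only on the table. By Hoeffding's inequality, $\mathbb P(H^c)\le C'e^{-c'\sqrt L}$.

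**Reduction to $H$.** Define
$$U=\#\{t<T:j_{t+1}=j,\ \theta(t)\ge b_{r-3}\},\qquad V=\#\{t<T:\max_i\theta_i(t)\ge b_{r+1}\}.$$
By Lemma 6, $\mathbb E[N_j(T)]\le\mathbb E[U]+O(1)$. At each time counted by $U$ or $V$, the arm pulled next has an iterate at least $\varepsilon$ above its mean. On $\mathcal E_T$, this requires a buffer of size at most $C'L^2$, so $U,V\le C'L^2$. Therefore $\mathbb E[V]\le C'L^2$ and $\mathbb E[U;H^c]=o(1)$.

**A starting point that is not far above $\mu^*$.** Let $Z$ count the times $t<T$ with $n(t)\ge m_0$ and $\theta(t)\ge b_{r+2}$. Apply Lemma 7 to rung $r+1$, starting when the buffer first has size $m_0$. Since $J(b_{r+1})\le V$,
$$\mathbb E[Z;H]\le C'm_0+C'e^{-c'm_0}\,\mathbb E[V]=O(\sqrt L).$$
Let $\tau$ be the first time with $n(\tau)\ge m$ and $\theta(\tau)<b_{r+2}$. Before $\tau$, every pull from a buffer of size at least $m$ is counted by $Z$. Hence $n(\tau\wedge T)\le m+Z$. With $J$ now counted from this $\tau$,
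$$U\le m+Z+J(b_{r-3}).$$

**Climbing the ladder.** Let $u_i=\mathbb E[J(b_i);H]$, so that $u_1\le T$. For $i\le r-5$, Lemma 7 gives
$$u_{i+1}\le C'L+C'e^{-\lambda_i\varepsilon m}u_i.$$
Iterating, $u_{r-4}\le C'L+C'Te^{-\kappa m}=O(L)$.

On rung $r-4$, we have $(\theta(\tau)-b_{r-4})_+\le6\varepsilon$. For a constant $C_\Delta$ that depends only on $\Delta$, Lemma 7 therefore gives
$$u_{r-3}\le C_\Delta\big(1+\varepsilon(m+\mathbb E[Z;H])\big)+C'e^{-c'm}u_{r-4}=C_\Delta\varepsilon m+o(L).$$
Combining these estimates,
$$\limsup_{T\to\infty}\frac{\mathbb E[N_j(T)]}{\log T}\le\frac{1+C_\Delta\varepsilon}{(1-\varepsilon)\,\mathcal K(\mu^*-5\varepsilon)}.$$
By (7), $\mathcal K(\mu^*-5\varepsilon)\ge\mathcal K(\mu^*)-5\varepsilon/(1-\mu^*)$. Letting $r\to\infty$ proves Theorem 2. ∎

## D Proof for Theorem 3

**Lemma 8 (active rounds are frequent).** *Let $a\in[0,\mu^*]$ and $\delta=1-a\ge1/T$. For integers $1\le k\le t\le T$,*
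$$\mathbb P(S_t\le k)\le\frac{CkL^5}{\delta t}.$$

*Proof.* We first reduce to the case where $a$ is the mean of the arm. If $a<\mu^*$, run a copy of arm 1 whose real rewards are multiplied by $a/\mu^*$. Give it the same pseudo-example, pull times, replay indices and step sizes. Its iterate never exceeds $\theta_1$, so every round that is active for the copy is also active for arm 1. Lemmas 2–4 apply to the copy. We may thus consider a single arm with mean $\mu=a$.

Next, we claim that with probability at least $1-CT^{-4}$,
$$\Gamma_n\,\rho(n)\le CX_nL^2/\delta\qquad\text{for all }n\le T+1.\tag{8}$$
If $n\sigma^2\le120L$, this follows from $n\rho(n)\le CL^2$ and $\int W_n\le X_n/\delta$.

Otherwise, let $\lambda_0=\sqrt{120L/(n\sigma^2)}<1$. Since $\sqrt{1+x}\le1+x/2-x^2/12$ on $[-1,1]$,
$$\mathbb E\sqrt{W_n(\lambda_0)}\le e^{-(n-1)\lambda_0^2\sigma^2/12}\le T^{-5}.$$
So $W_n(\lambda_0)\le1/e$ except with probability $CT^{-5}$. When this holds, concavity gives $W_n(\lambda)\le e^{-\lambda/\lambda_0}$ for $\lambda\ge\lambda_0$, and hence $\int W_n\le2X_n\lambda_0$. As $n\rho(n)\lambda_0\le CL^2$, a union bound over $n$ proves (8).

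We now work in the filtration of the observed history, in which a new reward is independent of the past. Let $\zeta$ be the first $s$ such that $s=t$, or $S_s=k+1$, or $X_{n(s)}>T$. One reward multiplies $W_n$ by at most $1+T$, so $\bar X:=X_{n(\zeta)}\le T(1+T)\le T^3$. Integrating the bound of Lemma 3 gives $\mathbb E[\bar X]\le CL^3$.

Define
$$D=L\bar X+\max_{1\le s\le\zeta}\Gamma_{n(s)}\Big(|\theta(s-1)-\mu|+|\theta(s)-\mu|+|\bar y_{n(s)}-\mu|\Big).$$
When (8) and the conclusions of Lemma 2 hold, $D\le C\bar XL^2/\delta$. In all cases, $D\le CT^4$. Hence $\mathbb E[D]\le CL^5/\delta$.

Consider $\Psi_s=n(s)F_{n(s)}(\theta(s))$. Lemma 4 bounds its conditional expected change as follows.

- In an inactive round, the change is at least $1$, by (b).
- Appending a reward to a buffer of size $n$ changes it by at least $F_n(\theta)-X_n\ge-CLX_n$, by (d) and (a).
- The SGD step of an active round $s$ changes it by at least $-\Gamma_{n(s)}|\theta(s-1)-\bar y_{n(s)}|$, by (b) and (c).

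Whether a round is active is known before it begins. At most $k+1$ rounds up to $\zeta$ are active, so $n(\zeta)\le k+2$. Moreover, $\Psi_0\ge0$, and $\Psi_\zeta\le(k+2)D$ by Lemma 4(a). Optional stopping gives
$$\mathbb E[\zeta]\le k+1+Ck\,\mathbb E[D]\le CkL^5/\delta.$$
If $S_t\le k$, then either $\zeta=t$ or $X_{T+1}>T$. Markov's inequality and Lemma 3 complete the proof. ∎

We now prove Theorem 3. We may assume $K\le T$, since otherwise both bounds are trivial. Fix $\delta$ with $\max\{1-\mu^*,1/T\}\le\delta\le1$, and let $a=1-\delta$. By Lemma 8,
$$\mathbb E\frac1{S_t}=\frac1t+\sum_{k=1}^{t-1}\frac{\mathbb P(S_t\le k)}{k(k+1)}\le\frac{CL^6}{\delta t}.\tag{9}$$

The complement of $\mathcal E_T$ contributes $O(1)$ to the regret. On $\mathcal E_T$, write
$$\Delta_{j_{t+1}}=(\mu^*-a)+\big(a-\max_j\theta_j(t)\big)+\big(\theta_{j_{t+1}}(t)-\mu_{j_{t+1}}\big).$$
With $\sigma=\max_j\sigma_j$, the last terms sum over $t<T$ to at most
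$$C_0\sum_j\sum_{n\le N_j(T)}\rho_j(n)\le C\big(\sigma\sqrt{KTL}+KL^3\big).$$

The middle term is nonpositive at $t=0$. For $t\ge1$, take the arm $j$ from Lemma 5 and let $m=S_t/K$. The middle term is at most $2C_0\rho_j(m)$. This arm satisfies $\sigma_j^2\le1-\mu_j\le\delta+C_0\rho_j(m)$. Substituting into the definition of $\rho_j$ and solving gives $\rho_j(m)\le C(\sqrt{\delta L/m}+L^2/m)$. Since also $\sigma_j\le\sigma$,
$$a-\max_j\theta_j(t)\le C\Big(\min\{\sigma,\sqrt\delta\}\sqrt{\frac{KL}{S_t}}+\frac{KL^2}{S_t}\Big).$$
Using (9) and Jensen's inequality, and summing over $t$, we obtain
$$\mathbb E[R(T)]\le T(\mu^*-a)+C\min\Big\{\frac\sigma{\sqrt\delta},1\Big\}\sqrt{KT}\,L^{7/2}+\frac{CKL^9}\delta.$$

For the first bound, take $\delta=\max\{1-\mu^*,\,L^{9/2}\sqrt{K/T}\}$. For the second, take $\delta=1-\mu^*$. If the first choice exceeds $1$, or the second is below $1/T$, the corresponding bound follows from $R(T)\le T$. This proves Theorem 3. ∎
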